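# Strong convergence for split equality of variational inequality and $f,g$-fixed point problems with noisy evaluations in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split equality of variational inequality and $f,g$-fixed point problems in reflexive real Banach spaces, for continuous pseudomonotone mappings and closed Bregman quasi-$f,g$-nonexpansive mappings. Every evaluation of these mappings, of the coupling operators and of their adjoints may carry a random error. If the problem has a solution, our algorithm converges strongly, with probability one, to the Bregman projection of a given point onto the solution set. The scalar components of the errors must have bounded conditional $\Phi$-moments on bounded sets of arguments, for a prescribed superlinear convex function $\Phi$, and their bias must vanish at a prescribed, arbitrarily slow rate. In nonseparable spaces we also require the norms of the errors at each argument to be bounded in conditional probability. No moment of the norm is needed, so the law of large numbers may fail. We prove that neither superlinearity nor a prescribed rate for the bias can be omitted, even on the real line.

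**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 60B11, 90C15.

**Keywords:** Bregman distance, $f$-fixed point, noisy evaluations, pseudomonotone mapping, split equality, strong convergence.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a reflexive real Banach space $E$. For a differentiable convex function $f:E\to\mathbb R$ with Fenchel conjugate $f^*$, write
$$D_f(p,z)=f(p)-f(z)-\langle\nabla f(z),p-z\rangle,\qquad V_f(p,z^*)=f(p)-\langle z^*,p\rangle+f^*(z^*).$$
For $A,G:C\to E^*$, put
$$VI(C,A)=\{p\in C:\langle Ap,z-p\rangle\ge0\ \ \forall z\in C\},\qquad F_f(G)=\{p\in C:Gp=\nabla f(p)\}.$$
We say that

(a) $A$ is *pseudomonotone* if $\langle Ap,z-p\rangle\ge0$ implies $\langle Az,z-p\rangle\ge0$ for $p,z\in C$;

(b) $G$ is *Bregman quasi-$f$-nonexpansive* if $F_f(G)\ne\emptyset$ and $V_f(p,Gz)\le D_f(p,z)$ for $p\in F_f(G)$ and $z\in C$;

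(c) $G$ is *closed* if $z_n\to p$ and $Gz_n-\nabla f(z_n)\to0$ imply $p\in F_f(G)$.

Bregman relatively $f$-nonexpansive mappings satisfy (b), and they satisfy (c) even for weakly convergent sequences.

Given such data $(E_1,C,f,A,G)$ and $(E_2,D,g,B,K)$, and bounded linear operators $T:E_1\to E_3$ and $S:E_2\to E_3$, we seek a point of
$$\Upsilon=\{(p,q)\in(VI(C,A)\cap F_f(G))\times(VI(D,B)\cap F_g(K)):Tp=Sq\}.\tag{1.1}$$
This problem contains those of Moudafi [17] and of Boikanyo and Zegeye [5].

In 2023, Belay, Zegeye and Boikanyo [4, Theorem 3.4] proved that an anchored method of Tseng type converges strongly to the Bregman projection of the anchor onto $\Upsilon$. They take $A,B$ pseudomonotone, uniformly continuous and sequentially weakly continuous, and $G,K$ Bregman relatively $f,g$-nonexpansive. Their conditions on $f,g$ force $E_1,E_2$ to be Hilbert spaces (Remark 4.3). Zegeye *et al.* [27] treated a related problem with monotone inclusions. In 2026, Uba [22] treated countably many closed mappings and monotone variational inequalities in uniformly convex and uniformly smooth spaces. These methods use exact evaluations.

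For noisy evaluations, Iusem *et al.* [12, 13] and Boţ *et al.* [6] obtained almost sure convergence results for pseudomonotone variational inequalities. They work in Euclidean spaces with Lipschitz or Hölder continuous mappings, and they average square integrable errors over growing batches. In Hilbert spaces, Combettes and Pesquet [8] studied fixed point iterations with summable random errors, and Harrach, Jahn and Potthast [11] solved linear equations from averaged measurements. See also Shehu [19] for the complexity of stochastic fixed point iterations.

Averaging relies on a law of large numbers in norm. For bounded independent errors, such a law requires B-convexity (Beck [3]). For bounded martingale differences, it requires superreflexivity (Pisier [18]). The heavy-tail estimator of Whitehouse *et al.* [23] likewise uses smoothness of the space and a moment of the norm. This suggests the following question.

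**Question 1.1.** *Can the conclusion of [4, Theorem 3.4] be reached from noisy evaluations in general reflexive spaces, even when averages of the errors do not converge? How much integrability is needed?*

We answer this question for consistent problems with continuous pseudomonotone $A,B$ and closed Bregman quasi-$f,g$-nonexpansive $G,K$. Theorem 3.4 gives almost sure strong convergence to the same point as in [4]. It assumes a superlinear moment of the *scalar* components of the errors and a prescribed decay rate for their bias. In nonseparable spaces it also assumes a tail condition, which is automatic for independent, identically distributed samples. The errors may be dependent, and their size need not be known. Theorem 3.5 shows that no method works with first moments alone, or with a bias that vanishes at an unknown rate. To our knowledge, convergence under these error assumptions is new even for one variational inequality in a Hilbert space.

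The main step is Lemma 3.1, which obtains estimates in norm from scalar information. It draws on two-stage sampling (Stein [20]), minimum distance selection (Yatracos [24]) and James' convex hull criterion for reflexivity [14]. The outer iteration adapts shrinking projections [15, 21] and the accumulated cuts of [7, 25]. These known ideas are what allow the weaker continuity assumptions on the mappings.

## 2. Preliminaries

Throughout, $m(n)$ is one plus the exponent of $2$ in $n$. Thus $m(n)\le n$, and $m$ takes each positive integer value infinitely often. Random vectors are strongly measurable.

**Definition 2.1.** A convex function $f:E\to\mathbb R$ is *admissible* if it is Fréchet differentiable, bounded on bounded sets, strongly coercive ($f(z)/\|z\|\to\infty$ as $\|z\|\to\infty$) and totally convex ($D_f(z_n,z)\to0$ implies $z_n\to z$).

We use the following standard facts [26]. If $f$ is admissible and $E$ is reflexive, then $\nabla f$ is continuous and bounded on bounded sets, $f^*$ is finite and Lipschitz on bounded sets, and $V_f(p,z^*)=D_f(p,\nabla f^*(z^*))$.

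Every reflexive space has an equivalent norm $|\cdot|$ that is locally uniformly convex and Fréchet differentiable away from $0$ [10, Chapter VII]. This norm is strictly convex and has the Kadec–Klee property: $z_n\rightharpoonup z$ and $|z_n|\to|z|$ imply $z_n\to z$. The function $f=\frac12|\cdot|^2$ is admissible, because $2|y|^2+2|z|^2-|y+z|^2\le4D_f(y,z)$.

**Lemma 2.2.** *Let $f$ be admissible on a reflexive space $E$, and let $Q\subset E$ be nonempty, closed and convex.*

(i) *If $\chi:E\to\mathbb R$ is continuous and convex, then $f+\chi$ has a unique minimizer $y$ on $Q$, and $D_f(z,y)\le(f+\chi)(z)-(f+\chi)(y)$ for $z\in Q$.*

(ii) *If $z_n\rightharpoonup z$ and $\limsup f(z_n)\le f(z)$, then $z_n\to z$.*

(iii) *The mapping $\Pi_Q^f(z^*)=\operatorname{argmin}_Q(f-z^*)$ is continuous on $E^*$.*

(iv) *For $p\in E$, $z^*\in E^*$ and $s>0$,*
$$s\|z^*-\nabla f(p)\|\le V_f(p,z^*)+\sup_{\|v\|\le s}D_f(p+v,p).$$
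*In particular, $V_f(p,z_n^*)\to0$ implies $z_n^*\to\nabla f(p)$.*

*Proof.* (i) A minimizer exists by coercivity and reflexivity. The optimality condition $\langle\nabla f(y),z-y\rangle+\chi(z)-\chi(y)\ge0$ is the stated inequality, which also gives uniqueness.

(ii) The hypotheses give $D_f(z_n,z)\to0$.

(iii) Let $z_n^*\to z^*$, $y_n=\Pi_Q^f(z_n^*)$ and $y=\Pi_Q^f(z^*)$. By strong coercivity, $\{y_n\}$ is bounded. By (i) and the minimality of $y_n$, we have $D_f(y_n,y)\le\langle z_n^*-z^*,y_n-y\rangle\to0$.

(iv) The inequality $f^*(z^*)\ge\langle z^*,p+v\rangle-f(p+v)$ gives $V_f(p,z^*)\ge\langle z^*-\nabla f(p),v\rangle-D_f(p+v,p)$, and the estimate follows. The supremum in it is $o(s)$ by Fréchet differentiability, which proves the last assertion. □

**Lemma 2.3.** *Let $\{Z_j\}$ be a bounded sequence in a reflexive space, and let $c_k$ be the point of least $|\cdot|$-norm in $\operatorname{co}\{Z_{m(k)},\dots,Z_k\}$. For every $\varepsilon>0$ there are $k<j$ with*
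$$\operatorname{dist}(c_k,\operatorname{co}\{Z_{k+1},\dots,Z_j\})<\varepsilon.\tag{2.1}$$

*Proof.* The sets $W_l=\overline{\operatorname{co}}\{Z_j:j\ge l\}$ are weakly compact and decreasing, so $W=\bigcap_lW_l\neq\emptyset$. Let $d=\min_W|\cdot|$. Since $W\subset W_l$, there is $k_l$ with $m(k_l)=l$ and $|c_{k_l}|\le d+1/l$.

A subsequence of $\{c_{k_l}\}$ converges weakly to some $c$. As $c_{k_l}\in W_l$, we have $c\in W$ and hence $|c|\ge d$. By the Kadec–Klee property, this subsequence converges strongly. Choose $k$ with $\|c_k-c\|<\varepsilon/2$. Since $c\in W_{k+1}$, (2.1) holds for large $j$. □

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$. Then $\psi(\lambda)=\lambda/\Phi(\lambda)$ is nonincreasing on $(0,\infty)$.

**Lemma 2.4.** *Let $\xi_1,\dots,\xi_N$ be real random variables adapted to a filtration $\{\mathcal G_i\}_{i\ge 0}$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal G_i]$, and suppose $\mathbb E_{i-1}\Phi(|\xi_i|)\le\sigma$. Then, for $\lambda>0$,*
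$$\mathbb E_{i-1}\big[|\xi_i|1_{\{|\xi_i|>\lambda\}}\big]\le\sigma\psi(\lambda),\qquad
\mathbb E_0\Big|\frac1N\sum_{i=1}^N(\xi_i-\mathbb E_{i-1}\xi_i)\Big|\le N^{-1/4}+2\sigma\psi(N^{1/4}).$$

*Proof.* The first bound follows from $s\le\psi(\lambda)\Phi(s)$ for $s>\lambda$. For the second, split $\xi_i$ according to whether $|\xi_i|\le\lambda$. The centered small parts are conditionally orthogonal, with second moments at most $\lambda^2$, so they contribute at most $\lambda/\sqrt N$. The centered large parts contribute at most $2\sigma\psi(\lambda)$. Take $\lambda=N^{1/4}$. □

## 3. Main results

We work under three groups of conditions.

**Condition 3.1.**

(A1) $E_1,E_2,E_3$ are reflexive real Banach spaces, and $C\subset E_1$, $D\subset E_2$ are nonempty, closed and convex.

(A2) $f:E_1\to\mathbb R$ and $g:E_2\to\mathbb R$ are admissible.

**Condition 3.2.**

(B1) $A:C\to E_1^*$ and $B:D\to E_2^*$ are continuous and pseudomonotone.

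(B2) $G:C\to E_1^*$ and $K:D\to E_2^*$ are closed, and are Bregman quasi-$f$-nonexpansive and quasi-$g$-nonexpansive, respectively.

(B3) $T:E_1\to E_3$ and $S:E_2\to E_3$ are bounded and linear.

(B4) $\Upsilon\neq\emptyset$.

The data $C,D,f,g$ are known exactly, while the mappings are available only through requests. The $t$-th request consists of a mapping $U_t\in\{A,B,G,K,T,S,T^*,S^*\}$ and a point $v_t$ of its domain, both chosen from the earlier answers. The answer is
$$U_tv_t+e_t,$$
where the errors $e_t$ are adapted to a filtration $\{\mathcal F_t\}$. We assume that $G$ and $K$ send $\mathcal F_t$-measurable random vectors to $\mathcal F_t$-measurable ones. This is automatic if they are continuous, if they are Borel and the spaces are separable, or if nothing is random.

**Condition 3.3.**

(C1) We are given a convex function $\Phi:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, with $\Phi(s)/s\to\infty$ as $s\to\infty$. We are also given a nonincreasing sequence $\beta_t\ge0$ with $\beta_t\to0$.

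(C2) For every $r>0$ there is a constant $\sigma_r$ with the following property. For all $t$, all $U$ and all functionals $\phi$ with $\|\phi\|\le1$ on the target space of $U$, almost surely on $\{U_t=U,\ \|v_t\|\le r\}$,
$$\mathbb E[\Phi(|\langle\phi,e_t\rangle|)\mid\mathcal F_{t-1}]\le\sigma_r,\qquad\big|\mathbb E[\langle\phi,e_t\rangle\mid\mathcal F_{t-1}]\big|\le\sigma_r\beta_t.$$

(C3) At least one of the following holds:

- (a) $E_1,E_2,E_3$ are separable;
- (b) $\mathbb P(\|e_t\|>R\mid\mathcal F_{t-1})\le\kappa(U_t,v_t,R)$ almost surely for all $t,R\in\mathbb N$, where $\kappa(U,v,R)\to0$ as $R\to\infty$ for each fixed $(U,v)$.

The algorithm uses neither $\sigma_r$ nor $\kappa$. Put
$$\omega(N)=N^{-1/4}+2\psi(N^{1/4})+\frac1N\sum_{t=1}^N\beta_t,$$
so that $\omega(N)\to0$. Let $X$ be the target space of $U$. To *estimate $Uv$ with tolerance* $\varepsilon\in(0,\frac12]$, we repeat the request $(U,v)$ according to Procedure I in case (C3)(a), and according to Procedure II otherwise. All auxiliary choices are fixed in advance, and ties are broken by index.

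**Procedure I.** Let $H_k$ be the convex hull of the first $k$ terms of a dense sequence in $X$, and let $P_k\subset H_k$ be a finite $\varepsilon$-net of $H_k$. Choose a finite nonempty subset $\Psi_k$ of the unit ball of $X^*$ such that the seminorm $\|y\|_k=\max_{\phi\in\Psi_k}|\langle\phi,y\rangle|$ equals the norm on $P_k-P_k$.

1. Let $Z$ be the mean of $N$ answers, where $\omega(N)\le\varepsilon$. Find the least $k$ with $\operatorname{dist}(Z,H_k)<\varepsilon$.
2. Let $Z'$ be the mean of $N'$ further answers, where $\omega(N')\le\varepsilon/\#\Psi_k$. Return a point $c\in P_k$ minimizing $\|Z'-c\|_k$.

**Procedure II.** Choose $\lambda\ge1$ with $\psi(\lambda)\le\varepsilon$, put $\rho=\varepsilon/\lambda$, and choose $N_j$ with $\omega(N_j)\le2^{-j}\varepsilon$. For $j=1,2,\dots$:

1. Take a block of $N_j$ new answers, discard the $\lfloor\rho N_j\rfloor$ of largest norm, and let $Z_j$ be the mean of the rest. Define $c_j$ as in Lemma 2.3.
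2. If (2.1) holds for some $k<j$, stop and return $c=c_k$.

Fix a continuous mapping $J:E_3\to E_3^*$ with $\langle Jy,y\rangle>0$ for $y\ne0$, for instance the gradient of $\frac12|\cdot|^2$.

**Algorithm B.**

**Initialization:** Choose $(x,u)\in E_1\times E_2$, and put
$$h(p,q)=D_f(p,x)+D_g(q,u),\qquad L_M=\{(p,q)\in C\times D:h(p,q)\le M\}.$$
Set $n=1$. All estimates in iteration $n$ have tolerance $(n+1)^{-5}$.

**Step 1:** For each $i<n$, compute new estimates of $Az_i$, $Bw_i$, $Gx_i$, $Ku_i$, $T^*\eta_i$ and $S^*\eta_i$. Let $\ell^n_{i,1},\dots,\ell^n_{i,5}$ be the affine functions obtained by substituting these estimates into
$$\begin{aligned}
\ell_{i,1}(p,q)&=\langle Az_i,p-z_i\rangle,&\ell_{i,2}(p,q)&=\langle Bw_i,q-w_i\rangle,\\
\ell_{i,3}(p,q)&=V_f(p,Gx_i)-D_f(p,x_i),&\ell_{i,4}(p,q)&=V_g(q,Ku_i)-D_g(q,u_i),\\
\ell_{i,5}(p,q)&=\langle T^*\eta_i,p\rangle-\langle S^*\eta_i,q\rangle.
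\end{aligned}$$

**Step 2:** Let $M_n$ be the least positive integer $M$ for which
$$Q_n(M)=\{\zeta\in L_M:\ \ell^n_{i,k}(\zeta)\le1/n\ \text{ for }1\le k\le5\text{ and all }i<n\text{ with }M_i=M\}$$
is nonempty. Let $(x_n,u_n)$ minimize $h$ on $Q_n(M_n)$.

**Step 3:** Compute estimates $a_n$ of $Ax_n$ and $b_n$ of $Bu_n$. Let $r_n$ be an estimate of $Tx_n$ minus an estimate of $Su_n$. Put
$$y_n=\Pi_C^f(\nabla f(x_n)-a_n),\qquad s_n=\Pi_D^g(\nabla g(u_n)-b_n),\qquad\eta_n=\frac{Jr_n}{1+\|Jr_n\|},$$
$$z_n=x_n+\frac{y_n-x_n}{m(n)(1+\|y_n-x_n\|)},\qquad w_n=u_n+\frac{s_n-u_n}{m(n)(1+\|s_n-u_n\|)}.$$
Increase $n$ by one and return to Step 1.

The function $h$ is admissible on $E_1\times E_2$, so each $L_M$ is weakly compact. Also, $z_n\in C$ and $w_n\in D$. We first analyze the two procedures.

**Lemma 3.1.** *Assume Conditions 3.1–3.3. Let the estimation of $Uv$ with tolerance $\varepsilon$ start after a finite stopping time $\tau$, where $v$ is $\mathcal F_\tau$-measurable. Then it stops almost surely, and its output $c$ satisfies*
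$$\mathbb P(\|v\|\le r,\ \|c-Uv\|>\delta)\le\frac{22(1+\sigma_r)\varepsilon}{\delta}\qquad(r,\delta>0).\tag{3.1}$$

*Proof.* Fix $r$, and put $\sigma=\sigma_r$, $a=Uv$ and $\mathcal G_i=\mathcal F_{\tau+i}$. The event that $\|v\|\le r$ and the procedure makes an $i$-th request belongs to $\mathcal G_{i-1}$. Let $d_i=e_{\tau+i}$ on this event, and $d_i=0$ elsewhere. It suffices to analyze the procedure with answers $a+d_i$, since it agrees with the actual procedure on $\{\|v\|\le r\}$.

Decomposing according to the value of $\tau$, we obtain from (C2) that
$$\mathbb E_{i-1}\Phi(|\langle\phi,d_i\rangle|)\le\sigma,\qquad|\mathbb E_{i-1}\langle\phi,d_i\rangle|\le\sigma\beta_i\tag{3.2}$$
for every countably valued, $\mathcal G_{i-1}$-measurable $\phi$ with $\|\phi\|\le1$. Note also that the average of any $N$ consecutive terms of $\{\beta_i\}$ is at most the average of the first $N$.

**Case I: Procedure I.** It stops because $\bigcup_kH_k$ is dense. Let $k$ be the selected index, and put $d=\operatorname{dist}(a,H_k)$ and $\Delta=\|Z'-a\|_k$. Condition on the first stage, and apply Lemma 2.4 and (3.2) to each $\phi\in\Psi_k$. This gives
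$$\mathbb E\Delta\le(1+\sigma)\varepsilon.\tag{3.3}$$

Although $k$ depends on $Z$, one functional suffices to control $d$. Fix $s>0$, and let $k_0$ be the largest index with $\operatorname{dist}(a,H_{k_0})>s+\varepsilon$. If no index has this property, then $d\le s+\varepsilon$, and we put $\phi=0$. Otherwise, separation gives $\phi$ with $\|\phi\|\le1$ and
$$\langle\phi,a-y\rangle>s+\varepsilon\quad\text{for all }y\in H_{k_0}.$$
This is an open condition on $\phi$, and $X^*$ is separable. We may therefore take the first suitable $\phi$ in a dense sequence of the dual ball. It is then countably valued and $\mathcal G_0$-measurable.

If $d>s+\varepsilon$, then $k\le k_0$, so $\operatorname{dist}(Z,H_{k_0})<\varepsilon$ and hence $\langle\phi,a-Z\rangle>s$. Lemma 2.4, (3.2) and Markov's inequality yield
$$\mathbb P(d>s+\varepsilon)\le(1+\sigma)\varepsilon/s.\tag{3.4}$$

Choose $b\in P_k$ with $\|a-b\|\le d+\varepsilon$. By the choice of $c$,
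$$\|c-b\|=\|c-b\|_k\le2\|Z'-b\|_k\le2\Delta+2\|a-b\|.$$
Thus $\|c-a\|\le2\Delta+3d+3\varepsilon$, and (3.3) and (3.4) give
$$\mathbb P(\|c-a\|>5s+6\varepsilon)\le2(1+\sigma)\varepsilon/s.$$
For $\delta\ge11\varepsilon$, take $s=\delta/11$ to obtain (3.1). For smaller $\delta$, (3.1) is trivial.

**Case II: Procedure II.** Define $Z_j$ and $c_j$ from $\{a+d_i\}$ for all $j$, also after stopping. For $R\in\mathbb N$, consider the average over block $j$ of
$$1_{\{\|d_i\|>R\}}-\mathbb P(\|d_i\|>R\mid\mathcal G_{i-1}).$$
Its second moment is at most $1/N_j\le16^{-j}$. Hence, almost surely, these averages tend to zero for every $R$. For a given outcome, choose $R$ with $\kappa(U,v,R)<\rho$. For large $j$, fewer than $\rho N_j$ errors in block $j$ have norm greater than $R$, so $\|Z_j\|\le\|a\|+R$. By Lemma 2.3, the procedure stops.

The vectors $a$ and $d_i$ lie almost surely in one separable subspace. Choose a sequence in the unit ball of $X^*$ that is norming for this subspace. Let $\phi_k$ be its first member with $\langle\phi_k,c_k-a\rangle>\|c_k-a\|-\varepsilon$. Then $\phi_k$ is determined at the end of block $k$.

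For $j>k$ and $i$ in block $j$, put $\xi_i=\langle\phi_k,d_i\rangle$ and $\xi_i'=|\xi_i|1_{\{|\xi_i|>\lambda\}}$. With sums over block $j$, let
$$\Delta_{kj}=\frac1{N_j}\Big|\sum(\xi_i-\mathbb E_{i-1}\xi_i)\Big|+\frac1{N_j}\Big|\sum(\xi'_i-\mathbb E_{i-1}\xi'_i)\Big|.$$
Lemma 2.4 gives $\mathbb E\Delta_{kj}\le2(1+\sigma)2^{-j}\varepsilon$. Since $\sum_j(j-1)2^{-j}=1$, the sum $\Delta=\sum_{k<j}\Delta_{kj}$ over all pairs satisfies $\mathbb E\Delta\le2(1+\sigma)\varepsilon$.

At most $\rho N_j\le N_j/2$ answers are discarded from block $j$, and $|\xi_i|\le\lambda+\xi_i'$. By (3.2) and Lemma 2.4,
$$|\langle\phi_k,Z_j-a\rangle|\le\frac2{N_j}\Big(\Big|\sum\xi_i\Big|+\rho N_j\lambda+\sum\xi_i'\Big)\le2\varepsilon+4\sigma\varepsilon+2\Delta$$
for all $k<j$. The same bound holds with $Z_j$ replaced by any convex combination of $Z_{k+1},Z_{k+2},\dots$. The returned point $c_k$ is within $\varepsilon$ of such a combination, so
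$$\|c_k-a\|\le\langle\phi_k,c_k-a\rangle+\varepsilon\le4(1+\sigma)\varepsilon+2\Delta.$$
Hence $\mathbb E\|c-a\|\le8(1+\sigma)\varepsilon$, which implies (3.1). □

**Lemma 3.2.** *Under Conditions 3.1–3.3, Algorithm B is well defined, and each iteration uses finitely many requests almost surely. With probability one, the following holds.*

(E) *For every $r$ and all sufficiently large $n$, every estimate in iteration $n$ whose argument has norm at most $r$ has error at most $n^{-2}$.*

*Proof.* If $M$ is large and differs from $M_1,\dots,M_{n-1}$, then $Q_n(M)=L_M\ne\emptyset$. So $M_n$ exists, and the minimizers exist by Lemma 2.2.

We next check measurability. In Procedure II, $c_k$ depends continuously on $Z_1,\dots,Z_k$, by compactness of the simplex and uniqueness of the minimizer. The other operations in the two procedures are Borel. The formulas of Step 3 are continuous by Lemma 2.2(iii).

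For Step 2, fix $M_1,\dots,M_{n-1}$ and $M$ with $L_M\neq\emptyset$. Let $\chi$ be the maximum of $0$ and the relevant functions $\ell^n_{i,k}-1/n$. It depends continuously on their coefficients, uniformly on $L_M$. The set $Q_n(M)$ is nonempty exactly when $\min_{L_M}\chi=0$, which is a closed condition. By Lemma 2.2(i), the minimizer $\zeta^j$ of $h+j\chi$ on $L_M$ depends continuously on the coefficients. If $Q_n(M)\ne\emptyset$, then $h(\zeta^j)+j\chi(\zeta^j)\le\min_{Q_n(M)}h$. Weak compactness and Lemma 2.2(ii) then show that $\zeta^j$ converges strongly to the minimizer of $h$ on $Q_n(M)$. That minimizer is therefore measurable.

By induction, Lemma 3.1 applies to every estimate. Iteration $n$ contains at most $6n$ estimates. For fixed $r\in\mathbb N$, the probability that one of them violates the bound in (E) is at most
$$6n\cdot22(1+\sigma_r)n^2(n+1)^{-5}.$$
This is summable in $n$, so (E) follows from the Borel–Cantelli lemma. □

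**Lemma 3.3.** *Assume Conditions 3.1 and 3.2, and fix a run of Algorithm B satisfying* (E). *Then $(x_n,u_n)$ converges strongly to a point $\bar\zeta\in C\times D$ such that*

(i) *$\ell_{n,k}(\bar\zeta)\le0$ for $1\le k\le5$ and all large $n$;*

(ii) *$h(\bar\zeta)<h(\zeta)$ for every $\zeta\in\Upsilon\setminus\{\bar\zeta\}$.*

*Proof.* Let $I_M=\{i:M_i=M\}$ and
$$Q(M)=\{\zeta\in L_M:\ell_{i,k}(\zeta)\le0\text{ for all }i\in I_M,\ 1\le k\le5\}.$$
By (B1)–(B3), each $\ell_{i,k}$ is nonpositive on $\Upsilon$, however inaccurate the estimates in iteration $i$ were. Hence
$$\Upsilon\cap L_M\subset Q(M).\tag{3.5}$$

Fix $M$. The points $x_i,u_i,z_i,w_i,\eta_i$ with $i\in I_M$ form a bounded set. For $(p,q)\in\Upsilon$, the numbers $V_f(p,Gx_i)\le D_f(p,x_i)$ are bounded above over $I_M$. By Lemma 2.2(iv), $\{Gx_i:i\in I_M\}$ is bounded, and likewise $\{Ku_i:i\in I_M\}$. Since $f^*$ and $g^*$ are Lipschitz on bounded sets, (E) gives a constant $\gamma_M$ such that, for large $n$,
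$$\sup_{L_M}|\ell^n_{i,k}-\ell_{i,k}|\le\gamma_Mn^{-2}\le1/n\qquad(i\in I_M,\ i<n,\ 1\le k\le5).$$

This has two consequences. First, $Q(M)\subset Q_n(M)$ for large $n$. Second, if $\zeta_j\in Q_{n_j}(M)$ and $n_j\to\infty$, then $\ell_{i,k}(\zeta_j)\le2/n_j$ eventually for each $i\in I_M$, so every weak cluster point of $\{\zeta_j\}$ lies in $Q(M)$. In particular, if $Q(M)$ is empty, then $Q_n(M)$ is empty for large $n$.

By (3.5) and (B4), there is a least $M^*$ with $Q(M^*)\ne\emptyset$. It follows that $M_n=M^*$ for large $n$. Let $\bar\zeta$ minimize $h$ on $Q(M^*)$. Then $h(x_n,u_n)\le h(\bar\zeta)$ eventually. Every weak cluster point of the bounded sequence $\{(x_n,u_n)\}$ lies in $Q(M^*)$, so it equals $\bar\zeta$ by weak lower semicontinuity of $h$. Lemma 2.2(ii) gives strong convergence.

Assertion (i) holds because all large $n$ belong to $I_{M^*}$. For (ii), a point $\zeta\in\Upsilon$ either satisfies $h(\zeta)>M^*\ge h(\bar\zeta)$ or lies in $Q(M^*)$, where $\bar\zeta$ is the unique minimizer. □

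**Theorem 3.4.** *Suppose that Conditions 3.1–3.3 hold. Then $h$ has a unique minimizer $P^h_\Upsilon(x,u)$ on $\Upsilon$. With probability one, the sequence $\{(x_n,u_n)\}$ generated by Algorithm B converges strongly to $P^h_\Upsilon(x,u)$.*

*Proof.* Fix a run satisfying (E), and let $(\bar x,\bar u)$ be the limit in Lemma 3.3. By part (ii) of that lemma, it suffices to prove that $(\bar x,\bar u)\in\Upsilon$. By (E) and continuity,
$$a_n\to A\bar x,\qquad b_n\to B\bar u,\qquad r_n\to\bar r:=T\bar x-S\bar u.$$

*The variational inequalities.* By Lemma 2.2(iii), $y_n\to\bar y=\Pi_C^f(\nabla f(\bar x)-A\bar x)$. Put $d=(\bar y-\bar x)/(1+\|\bar y-\bar x\|)$, and fix $l\in\mathbb N$. Along the indices with $m(n)=l$, we have $z_n\to\bar x+d/l$. Lemma 3.3(i) gives $\langle Az_n,\bar x-z_n\rangle\le0$ for large $n$, whence
$$\langle A(\bar x+d/l),d\rangle\ge0.$$
Letting $l\to\infty$, we obtain $\langle A\bar x,\bar y-\bar x\rangle\ge0$.

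On the other hand, $\bar y$ minimizes $\langle A\bar x,\cdot-\bar x\rangle+D_f(\cdot,\bar x)$ on $C$, so
$$\langle A\bar x,\bar y-\bar x\rangle+D_f(\bar y,\bar x)\le0.$$
Thus $\bar y=\bar x$, and the optimality condition for this minimization says that $\bar x\in VI(C,A)$. In the same way, $\bar u\in VI(D,B)$.

*The fixed point conditions.* Lemma 3.3(i) gives $0\le V_f(\bar x,Gx_n)\le D_f(\bar x,x_n)$ for large $n$, and the right side tends to zero. By Lemma 2.2(iv), $Gx_n\to\nabla f(\bar x)$, so $Gx_n-\nabla f(x_n)\to0$. Since $G$ is closed, $\bar x\in F_f(G)$. In the same way, $\bar u\in F_g(K)$.

*The equality.* Lemma 3.3(i) gives $\langle\eta_n,\bar r\rangle\le0$ for large $n$. Passing to the limit yields $\langle J\bar r,\bar r\rangle\le0$, so $T\bar x=S\bar u$. □

We now show that (C1) cannot be dropped. A *method* is any measurable rule that uses earlier answers and an independent random seed to choose requests and produce outputs, each output after finitely many requests almost surely. Consider the problems
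$$\begin{gathered}E_1=E_2=E_3=\mathbb R,\qquad C=D=[-1,1],\qquad f(s)=g(s)=s^2/2,\\ G=K=T=S=I,\qquad B=0,\qquad A\equiv\mu\in\mathbb R.\end{gathered}\tag{3.6}$$
They satisfy Conditions 3.1 and 3.2. For $\mu\ne0$, the only solution is $(-\operatorname{sgn}\mu,-\operatorname{sgn}\mu)$. Suppose that a request for $A$ at time $t$ is answered by $Y_t$, and that all other answers are exact. The next proof adapts the arguments of Bahadur and Savage [1], Dembo and Peres [9] and Bakushinskii [2].

**Theorem 3.5.** *For each of the following classes, no method has outputs that converge in probability to a possibly random solution of* (3.6) *for every $\mu$ and every $\{Y_t\}$ in the class:*

(i) *independent, identically distributed, integrable variables with mean $\mu$;*

(ii) *deterministic sequences converging to $\mu$.*

*Proof.* Suppose such a method exists, and let $\mu_k=(-1)^k2^{-k}$. We construct instances successively, the $k$-th having $\mu=\mu_k$. Once the $k$-th is given, choose $n_k>n_{k-1}$ and $N_k>N_{k-1}$ (with $n_0=N_0=0$) such that the event
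$$\mathcal E_k=\{\text{output }n_k\text{ is produced within }N_k\text{ requests, and }(-1)^{k+1}x_{n_k}>1/2\}$$
has probability greater than $7/8$ in that instance. This event depends only on the seed and $Y_1,\dots,Y_{N_k}$.

It suffices to find one instance of the class in which every $\mathcal E_k$ has probability greater than $3/4$. In that instance, $\mathbb P(|x_{n_k}-x_{n_{k+1}}|>1)>1/2$ for all $k$, which contradicts convergence in probability.

(i) Let the first law $\nu_1$ be the point mass at $\mu_1$. Given $\nu_k$ and $N_k$, put
$$\alpha_k=2^{-k-3}/N_k,\qquad\nu_{k+1}=(1-\alpha_k)\nu_k+\alpha_k\delta_{\theta_k},\qquad\theta_k=\frac{\mu_{k+1}-(1-\alpha_k)\mu_k}{\alpha_k},$$
where $\delta_\theta$ is the point mass at $\theta$. Then $\nu_{k+1}$ has mean $\mu_{k+1}$. Since $\alpha_k|\theta_k|\le2^{1-k}$, the first absolute moments of the $\nu_k$ are bounded. Hence the $\nu_k$ converge in total variation to an integrable law $\nu$, and
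$$\sup_W|\nu(W)-\nu_k(W)|\le\sum_{j\ge k}\alpha_j\le\frac1{8N_k},$$
where $W$ ranges over Borel sets. Replacing $\nu_k$ by $\nu$ thus changes the probability of $\mathcal E_k$ by at most $1/8$. The law $\nu$, with $\mu$ equal to its mean, is the required instance.

(ii) Let the $k$-th sequence agree with its predecessor up to time $N_{k-1}$ and equal $\mu_k$ afterwards. The sequence defined by $Y_t=\mu_k$ for $N_{k-1}<t\le N_k$ tends to $0$, and it agrees with the $k$-th sequence up to time $N_k$. With $\mu=0$, it is the required instance. □

**Corollary 3.6.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$, and let $\{\beta_t\}$ be as in* (C1). *A method that converges strongly to a solution almost surely, whenever Conditions 3.1, 3.2,* (C2) *and* (C3) *hold, exists if and only if $\Phi(s)/s\to\infty$.*

*Proof.* Sufficiency is Theorem 3.4. If the nondecreasing function $\Phi(s)/s$ is bounded, then all the errors in Theorem 3.5(i) satisfy (C2) and (C3). □

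## 4. Applications

### 4.1. Problems given by expected values

Let $\theta_1,\theta_2,\dots$ be independent copies of a random element $\theta$. Suppose that a request $(U,v)$ at time $t$ returns the random vector $\widehat U(v,\theta_t)$, where $\widehat U$ is jointly measurable and $\mathbb E\langle\phi,\widehat U(v,\theta)\rangle=\langle\phi,Uv\rangle$ for all $\phi$.

**Corollary 4.1.** *Assume Conditions 3.1 and 3.2. Suppose that for each $U$ and $r$ there is $p>1$, not necessarily known, with*
$$\sup_{\|v\|\le r,\ \|\phi\|\le1}\mathbb E|\langle\phi,\widehat U(v,\theta)-Uv\rangle|^p<\infty.$$
*Then Algorithm B, with $\Phi(s)=s\log(1+s)$ and $\beta_t=0$, converges strongly to $P^h_\Upsilon(x,u)$ almost surely.*

*Proof.* Condition (C2) holds because $\Phi(s)/(1+s^p)$ is bounded. Condition (C3)(b) holds with $\kappa(U,v,R)=\mathbb P(\|\widehat U(v,\theta)-Uv\|>R)$. □

Taking $D=\{0\}$, $B=0$, $T=S=0$, $G=\nabla f$ and $K=\nabla g$ gives the same conclusion for a single solvable, continuous, pseudomonotone stochastic variational inequality in any reflexive space.

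### 4.2. Deterministic errors

**Corollary 4.2.** *Assume Conditions 3.1, 3.2 and* (C1). *Suppose the errors are deterministic, and for every $r$ there is a constant $\gamma_r$ with $\|e_t\|\le\gamma_r\beta_t$ whenever $\|v_t\|\le r$. Then Algorithm B converges strongly to $P^h_\Upsilon(x,u)$.*

*Proof.* Condition (C2) holds with $\sigma_r=\max\{\gamma_r,\Phi(\gamma_r\beta_1)\}$. Condition (C3)(b) holds because the errors at each argument are bounded. □

For example, nonsummable errors of order $1/\log(t+1)$ are allowed.

**Remark 4.3.** The hypotheses of [4, Theorem 3.4] imply Conditions 3.1 and 3.2, after $G,K$ are restricted to $C,D$. So the case $e_t=0$ covers every problem in that theorem, with the same limit.

In [4], the Lipschitz constant of $\nabla f$ is at most the strong convexity constant $\beta$ of $f$. This forces $\langle\nabla f(y)-\nabla f(z),y-z\rangle=\beta\|y-z\|^2$, and integration gives $D_f(y,z)=\frac\beta2\|y-z\|^2$. Hence $f-\frac\beta2\|\cdot\|^2$ is affine, and $f(z+y)+f(z-y)-2f(z)=\beta\|y\|^2$ is the parallelogram law. In contrast, (A2) can be satisfied in all reflexive spaces.

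## 5. Examples

Two examples show why plain batch averages cannot replace Procedures I and II in Lemma 3.1.

**Example 5.1.** Let $\{b_i\}$ be the standard basis of $\ell^2$, and put
$$p_i=\frac1{\log_2(i+1)}-\frac1{\log_2(i+2)}.$$
These numbers decrease and sum to one, so $p_i\le1/i$. Let the errors be independent copies of a vector $e$ that takes each of the values $\pm p_i^{-1/2}b_i$ with probability $p_i/2$. Then $\mathbb E\langle\phi,e\rangle=0$ and $\mathbb E\langle\phi,e\rangle^2=\|\phi\|^2$, so Corollary 4.1 applies.

However, $\mathbb P(\|e\|\ge R)\ge1/\log_2(R^2+1)$ for $R\in\mathbb N$. Thus $\mathbb E\|e\|^s=\infty$ for every $s>0$. Moreover, Lévy's inequality [16, Proposition 2.3] gives
$$\mathbb P\Big(\Big\|\frac1N\sum_{t=1}^Ne_t\Big\|\ge N\Big)\ge\frac12\,\mathbb P\Big(\max_{t\le N}\|e_t\|\ge N^2\Big)\longrightarrow\frac12.$$
The batch averages are not even bounded in probability.

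**Example 5.2.** Let $X=(\bigoplus_N\ell^1_N)_{\ell^2}$, which is separable and reflexive. Let $b_1,\dots,b_N$ be the basis of its $N$-th summand. For signs $\varsigma_1,\dots,\varsigma_N$, take independent samples uniformly distributed on $\{\varsigma_ib_i:i\le N\}$. Their mean is $a=N^{-1}\sum_i\varsigma_ib_i$, and their errors have norm at most $2$.

Choose the signs independently and uniformly, and let $c$ be any estimate based on at most $N/2$ samples. Each unobserved sign contributes at least $1/N$ to the expected error in this summand. Hence $\mathbb E\|c-a\|\ge1/2$ for some choice of signs. So no sample size fixed in advance makes the expected error uniformly small in $X$, even for bounded, identically distributed errors.

## 6. Conclusions

Under Conditions 3.1–3.3, the Bregman projection onto the solution set of (1.1) can be approximated in norm, almost surely, from noisy evaluations of all the mappings. This extends the conclusion of [4, Theorem 3.4] to errors that need not obey a law of large numbers, and the superlinear moment condition is sharp.

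The result has limitations. Algorithm B is more expensive than the algorithm of [4], since it stores and re-estimates earlier cuts and solves its convex subproblems exactly. We claim no rate of convergence and no bound on the number of requests. We do not know whether (C3) can be omitted in nonseparable reflexive spaces.
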